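\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathrm P}
\newcommand{\E}{\mathrm E}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\bxi}{\overline\xi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\allowdisplaybreaks

\begin{document}

\title{Limit theorems of Chatterjee's rank correlation\\ under perfect dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Han proved that Chatterjee's rank correlation and the Azadkia--Chatterjee graph-based coefficient are asymptotically normal provided that $Y$ is not a measurable function of $X$. They left the excluded case open. This paper shows that (a) for the graph-based coefficient the proviso can be dropped in every dimension $d\ge2$, under a condition on the law of $X$ alone; (b) for $d\ge3$ the convergence is uniform over all forms of dependence, with a worst-case Wasserstein error of exact order $n^{1/d-1/2}$ when $X$ is uniform on a cube; and (c) uniformity fails for $d=2$, and normality itself can fail for $d=1$. We also find the exact order of the variance, and a Gaussian limit at rate $n^{3/2}$ for Chatterjee's original coefficient. The proofs combine a finite-sample H\'ajek representation, Stein's method, and a variance lower bound that needs no noise.
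\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$, $n\ge4$, be independent copies of a pair $(X,Y)\in\R^d\times\R$. Write $\mu$ for the law of $X$ and $F_Y$ for the distribution function of $Y$. The law of $(X,Y)$ is always assumed to be {\it continuous}. By this we mean that $F_Y$ is continuous and $\P(\|X_1-X_2\|=\|X_1-X_3\|)=0$, so that ranks and Euclidean nearest neighbors (NNs) are unambiguous. The variables $U:=F_Y(Y)$ and $U_i:=F_Y(Y_i)$ are then uniform on $[0,1]$.

Let $R_i$ be the rank of $Y_i$ and $N_k(i)$ the index of the $k$-th NN of $X_i$. For $d=1$, let $\overline N_k(i)$ be the index of the $k$-th sample point to the right of $X_i$, or $i$ if there is none. The coefficients of \citet{AC} and \citet{C21} are, respectively,
\[
\xi_n:=\frac6{n^2-1}\sum_{i=1}^n\min\{R_i,R_{N_1(i)}\}-\frac{2n+1}{n-1},\qquad
\bxi_n:=1-\frac3{n^2-1}\sum_{i=1}^n\big|R_{\overline N_1(i)}-R_i\big|.
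\]
Both estimate the dependence measure of \citet{DSS}, which equals one exactly when $Y$ is a measurable function of $X$.

\citet[Theorem 1.1]{LH} proved that both coefficients, standardized by their means and variances, are asymptotically normal for every fixed continuous law under which $Y$ is {\it not} a measurable function of $X$. In the remaining case they showed that the variances are $o(1/n)$, and their Remark 1.2 records the behavior of the coefficients as an open problem. This case contains every noiseless model $Y=f(X)$.

The answer turns out to depend on the dimension. With $\lambda$ denoting Lebesgue measure, we use a local and a global condition on $\mu$.
\begin{itemize}[itemsep=0pt]
\item[(L)] There are an open ball $B_0$ and $\kappa\ge1$ such that $\kappa^{-1}\lambda\le\mu\le\kappa\lambda$ on $B_0$.
\item[(G)] The support $\cS$ of $\mu$ is compact and convex with nonempty interior, and $\kappa^{-1}\lambda\le\mu\le\kappa\lambda$ on $\cS$ for some $\kappa\ge1$.
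\end{itemize}
Condition (L) follows from (G). It also holds whenever $X$ has a density that is positive and continuous at one point. Unless stated otherwise, positive constants $c,C,n_0$ depend only on $d$ and, when (L) or (G) is assumed, on $\kappa$ and on $B_0$ or $\cS$. {\it They do not depend on the conditional law of $Y$ given $X$.} Bounds under (L) or (G) are asserted for $n\ge n_0$.

For a nonconstant random variable $V$ with standard deviation $\sd[V]$, let $\delta(V)$ be the Wasserstein-1 distance between the law of $(V-\E V)/\sd[V]$ and $N(0,1)$. The next three theorems are the main results.

\begin{theorem}[Asymptotic normality]\label{thm:main}
Suppose that $d\ge3$ and {\rm(L)} holds, or that $d=2$ and {\rm(G)} holds. Then for every fixed continuous law, whether or not $Y$ is a measurable function of $X$,
\[
\big(\xi_n-\E[\xi_n]\big)/\sqrt{\Var[\xi_n]}\longrightarrow N(0,1)\quad\text{in distribution}.
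\]
For $d\ge3$ the convergence is uniform over the conditional law of $Y$:
\[
\delta(\xi_n)\le C(\log n)^{5/2}\,n^{1/d-1/2}\ \text{ under {\rm(L)}},\qquad
\delta(\xi_n)\le Cn^{1/d-1/2}\ \text{ under {\rm(G)}}.
\]
\end{theorem}

\begin{theorem}[A criterion for all continuous laws]\label{thm:crit}
For every $d\ge1$ and every continuous law, whenever the denominators are positive,
\[
\delta(\xi_n)\le\frac{C(\log n)^{5/2}}{n\sd[\xi_n]}\qquad\text{and}\qquad
\delta(\bxi_n)\le\frac{C(\log n)^{5/2}}{n\sd[\bxi_n]}\quad(\text{if }d=1).
\]
\end{theorem}

To describe the variance, define
\[
\cE_p(s):=\E\big[|U_1-U_2|^p\,\ind(\|X_1-X_2\|\le s)\big].
\]
Under (G), call the dependence {\it Sobolev} if $U=g(X)$ almost surely for some $g\in W^{1,2}({\rm int}\,\cS)$, that is, for some $g$ with a square integrable weak gradient.

\begin{theorem}[Order of the variance]\label{thm:var}
If $d\ge2$ and {\rm(G)} holds, then
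\[
c\,\cE_2(n^{-1/d})\le\Var[\xi_n]\le C\,\cE_2(n^{-1/d})\qquad\text{and}\qquad\Var[\xi_n]\ge cn^{-1-2/d}.
\]
For a fixed law, $n^{1+2/d}\Var[\xi_n]$ is bounded if the dependence is Sobolev, and tends to infinity otherwise.
\end{theorem}

Two propositions complement these theorems. The first shows that the dimension thresholds and the exponent in Theorem \ref{thm:main} cannot be improved.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $X$ be uniform on $[0,1]^d$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let $d=1$. If $Y=(X+1/2)\bmod1$, then $n(1-\xi_n)\to3+6\beta$ with $\beta\sim{\rm Bernoulli}(1/4)$. If $Y=|X-1/2|$, then $n^2(\bxi_n-\E[\bxi_n])\to3(M-2)$, where $\P(M=k)=2^{-k}$ for $k\ge1$. Both limits hold in distribution and with all moments.
\item Let $d\ge2$. Then $\sup\delta(\xi_n)\ge cn^{1/d-1/2}$ for $n\ge n_0$, the supremum being over all conditional laws of $Y$ for which $F_Y$ is continuous.
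\end{enumerate}
\end{proposition}

The second concerns $\bxi_n$. This coefficient depends only on the order of the $X_i$, so $X$ may be taken to be uniform.

\begin{proposition}[Chatterjee's coefficient without noise]\label{prop:one}
Let $X$ be uniform on $[0,1]$ and $U=g(X)$ for a fixed continuous $g$. Suppose that every point has a neighborhood in $[0,1]$ on which $g$ is in $W^{1,2}$ or is monotone, and that the first alternative holds at $0$ and $1$. Let $L(t)$ be the number of solutions of $g(x)=t$. Then $\E[L(U)^2]<\infty$, $n^3\Var[\bxi_n]\to9\Var[L(U)]$, and
\[
n^{3/2}\big(\bxi_n-\E[\bxi_n]\big)\longrightarrow N\big(0,9\Var[L(U)]\big)\quad\text{in distribution}.
\]
\end{proposition}

\begin{remark}
If $Y$ is not a function of $X$, both variances are of order $1/n$ \citep[Proposition 1.2]{LH}. Theorem \ref{thm:crit} then returns the theorem of Lin and Han. It shows more generally that a variance of larger order than $n^{-2}(\log n)^5$ suffices for normality. For $\xi_n$ the power $n^{-2}$ is best possible, since the first example in Proposition \ref{prop:sharp}(i) has $n^2\Var[\xi_n]\to27/4$.
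\end{remark}

\begin{remark}
In Theorem \ref{thm:main}, the function $f$ in $Y=f(X)$ may be nowhere continuous. For $d\ge3$ the conditional law may also change with $n$, so noise that vanishes at any speed is covered. Some condition on $\mu$ is necessary: placing the first example of Proposition \ref{prop:sharp}(i) on a line in $\R^d$ gives a non-normal limit for every $d$.
\end{remark}

\begin{remark}
As in the theorem of Lin and Han, the centering is at the mean. We do not classify all possible limits for $d=1$, and Theorem \ref{thm:var} gives the order of the variance but not a limiting constant.
\end{remark}

\subsection{Related literature}

The closest limit theorems fall into three groups.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item Under independence, asymptotic normality is due to \citet{C21} for $\bxi_n$, and to \citet{DGS} and \citet{SDH} for $\xi_n$. \citet{ADN} gave Wasserstein bounds for $\bxi_n$ under alternatives approaching independence.
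\item Fixed non-functional dependence was settled by \citet{LH}. Their strategy, a H\'ajek representation followed by the normal approximation method of \citet{C08}, is the starting point here.
\item \citet{K} extended the theory for $\bxi_n$ to discontinuous laws, and \citet{CGP} developed a martingale approach with an explicit variance. \citet{GHL} found a closed form for $\lim n\Var[\xi_n]$ and treated the conditional coefficient.
\end{enumerate}
These results describe fluctuations of order $n^{-1/2}$. On that scale the limit is a point mass for every continuous law with $Y=f(X)$. We know of no earlier nondegenerate limit theorem in this case.

Several tools below have antecedents elsewhere. Bounding a variance from below by conditioning on shielded local configurations goes back to \citet{AB}. Reverse Poincar\'e inequalities for Poisson functionals, related in purpose to Lemma \ref{lem:rev}, were proved by \citet{ST}. The dichotomy in Lemma \ref{lem:sob} is a version of the characterization of Sobolev spaces by \citet{BBM}.

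\subsection{Proof sketch}

Both coefficients count level crossings. For $\xi_n$, put $\chi_t(u,v):=\ind(v<t\le u)$. For $\bxi_n$, put $\chi_t(u,v):=\frac12\ind(u\wedge v<t\le u\vee v)$ and read $\overline N_k$ for $N_k$. Statements that assume (L) or (G) concern $\xi_n$ only. Define
\[
A(t):=\sum_{i=1}^n\chi_t(U_i,U_{N_1(i)}),\qquad h(t):=\frac{\E[A(t)]}n,\qquad T_n:=\frac1n\sum_{k=1}^nA(U_k).
\]
The sum $\sum_k\chi_{U_k}(U_i,U_j)$ equals $(R_i-R_j)_+$ in the first case and $|R_i-R_j|/2$ in the second. Hence each coefficient equals
\begin{equation}\label{eq:affine}
1-\frac{6n}{n^2-1}\,T_n.
\end{equation}
Let $\phi(u,v):=\int_0^1\chi_t(u,v)\d t$, which is $(u-v)_+$ or $|u-v|/2$, and set
\begin{equation}\label{eq:W}
W_n:=\sum_{i=1}^n\big\{\phi(U_i,U_{N_1(i)})+h(U_i)\big\},\qquad\sigma_n^2:=\Var[W_n].
\end{equation}

The representation of Lin and Han corresponds to using a limit as $n\to\infty$ in the linear term, and on the present scale its error has variance $o(n)$. Under perfect dependence $\sigma_n^2$ can be bounded, so that is not enough. Keeping the exact mean $h$ gives a much smaller error.

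\begin{theorem}[H\'ajek representation]\label{thm:hajek}
Let $\ell_n:=\E|U_1-U_{N_1(1)}|+\E|U_1-U_{N_2(1)}|$. For every continuous law,
\[
\eta_n^2:=\Var[T_n-W_n]\le C\min\big\{1,\ \ell_n\log n+n^{-1}(\log n)^2\big\}.
\]
\end{theorem}

The second step is a normal approximation that remains useful when $\sigma_n^2$ is far below $n$. From now on
\[
r:=n^{-1/d},\qquad\tau_p:=n^2\cE_p(r).
\]

\begin{theorem}[Normal approximation]\label{thm:clt}
For every continuous law with $\sigma_n>0$, we have $\delta(W_n)\le C(\log n)^{5/2}/\sigma_n$. Under {\rm(G)}, we also have $\sigma_n^2\le C\tau_2$ and
\[
\delta(W_n)\le C\big(\tau_4^{1/2}/\sigma_n^2+\tau_3/\sigma_n^3\big).
\]
\end{theorem}

The last step is the reason why no noise is needed.

\begin{theorem}[Variance lower bound]\label{thm:lower}
Under {\rm(L)}, $\sigma_n^2\ge cn^{1-2/d}$. This remains true if $h$ in \eqref{eq:W} is replaced by any measurable function with values in $[0,1]$. Under {\rm(G)}, with the original $h$, also $\sigma_n^2\ge c\tau_2$.
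\end{theorem}

The idea is as follows. An isolated pair of mutual NNs contributes $|U_i-U_j|+h(U_i)+h(U_j)$ to $W_n$, and no choice of $h$ cancels the nonadditive part of this expression. Since $U$ has no atoms, it varies by a constant amount across $B_0$. It must therefore vary, on average, by at least a multiple of $r$ across a ball of radius $r$. There are of order $n$ isolated pairs, so the variance is at least of order $nr^2=n^{1-2/d}$.

A single observation changes $W_n$ by a bounded amount, and this is negligible when $d\ge3$. When $d=2$, either the variance diverges, or the dependence is Sobolev and large individual changes are too rare to matter.

\section{Proof of the main results}

\paragraph*{Notation.} Write $[n]:=\{1,\ldots,n\}$, $Z_i:=(X_i,U_i)$ and $Z:=(Z_1,\ldots,Z_n)$. Let $B(x,s)$ be the open ball with center $x$ and radius $s$. We use three standard facts.

First, the Efron--Stein inequality \citep[Theorem 3.1]{BLM} bounds the variance of a function $F$ of independent variables by $\frac12\sum_i\E(F-\widetilde F_i)^2$, where $\widetilde F_i$ is obtained by resampling variable $i$. This is in turn at most $\sum_i\E(F-F_i)^2$, for any $F_i$ not depending on variable $i$. Second, in a finite set of distinct points of $\R^d$, each point is among the $k$ NNs of at most $Ck$ others \citep[Lemma 20.6]{BD}. The same is obvious for right neighbors. Third, under (G), convexity gives
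\begin{equation}\label{eq:vol}
c(s\wedge1)^d\le\mu(B(x,s))\le C(s\wedge1)^d\qquad(x\in\cS,\ s>0).
\end{equation}

The following two lemmas are used repeatedly. All lemmas and propositions are proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:mom}
Assume {\rm(G)}, and let $p\in\{2,3,4\}$ and $\theta>0$. If NNs are computed in a sample of size $m\in\{n,3n\}$, then
\[
n\,\E\max_{l\le k}|U_1-U_{N_l(1)}|^p\le C_\theta\,e^{\theta k}\tau_p\qquad(1\le k<m).
\]
Moreover, $n\int_0^1h^p\le C\tau_p$.
\end{lemma}

\begin{lemma}\label{lem:sob}
Assume {\rm(G)}, fix the law, and let $s\to0$. If the dependence is Sobolev, then $\cE_2(s)=O(s^{d+2})$ and $\cE_4(s)=o(s^{d+2})$. Otherwise $\cE_2(s)/s^{d+2}\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:affine}, $\delta(\xi_n)=\delta(T_n)$. The triangle inequality in $L^2$ gives
\begin{equation}\label{eq:transfer}
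|\sd[T_n]-\sigma_n|\le\eta_n,\qquad|\delta(T_n)-\delta(W_n)|\le2\eta_n/\sigma_n.
\end{equation}
If $d\ge3$ and (L) holds, then $\eta_n\le C$ and $\sigma_n\ge cn^{1/2-1/d}$. The bound under (L) now follows from Theorem \ref{thm:clt}.

Suppose that $d\ge2$ and (G) holds. Theorems \ref{thm:clt} and \ref{thm:lower} give
\begin{equation}\label{eq:order}
c\tau_2\le\sigma_n^2\le C\tau_2,\qquad\tau_2\ge cn^{1-2/d}.
\end{equation}
Lemma \ref{lem:mom} gives $\ell_n\le C(\tau_2/n)^{1/2}$. By Theorem \ref{thm:hajek},
\begin{equation}\label{eq:ratio}
\frac{\eta_n^2}{\sigma_n^2}\le C\Big\{\frac{\log n}{\sqrt{n\tau_2}}+\frac{(\log n)^2}{n\tau_2}\Big\}\le Cn^{-1+1/d}\log n.
\end{equation}
Since $\tau_3^2\le\tau_2\tau_4$, we conclude that
\[
\delta(\xi_n)\le C\tau_4^{1/2}/\tau_2+Cn^{-1/2+1/(2d)}\sqrt{\log n}.
\]
As $\tau_4\le\tau_2$, the first term is at most $C\tau_2^{-1/2}$. This proves the bound under (G) for $d\ge3$.

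For $d=2$ we have $\tau_p=\cE_p(r)/r^{d+2}$. By Lemma \ref{lem:sob}, either $\tau_2\to\infty$, or $\tau_4\to0$ while $\tau_2\ge c$. In both cases $\delta(\xi_n)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
By \eqref{eq:affine}, it suffices to show $\delta(T_n)\le C(\log n)^{5/2}/\sd[T_n]$. If $\sd[T_n]\le2\eta_n$, this holds because $\delta(T_n)\le2$ and $\eta_n\le C$. Otherwise $\sigma_n\ge\sd[T_n]/2$, and it follows from \eqref{eq:transfer} and Theorem \ref{thm:clt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
By \eqref{eq:transfer} and \eqref{eq:ratio}, $\sd[T_n]/\sigma_n\to1$ uniformly. Combine this with \eqref{eq:affine}, \eqref{eq:order} and Lemma \ref{lem:sob}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hajek}]
For a function $f$ on $[0,1]$, write $f^c:=f-\int_0^1f$. Up to an additive constant, $T_n-W_n$ equals
\[
Q:=\frac1n\sum_{k=1}^n(A-nh)^c(U_k).
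\]
Let $A^-$ be the function $A$ computed from $Z_2,\ldots,Z_n$. Put $b:=A-A^-$ and $Q^-:=n^{-1}\sum_{k\ge2}(A^--nh)^c(U_k)$. Then
\begin{equation}\label{eq:Q}
n(Q-Q^-)=(A^--nh)^c(U_1)+\sum_{k=1}^nb^c(U_k).
\end{equation}

Deleting $Z_1$ removes its outgoing edge from the NN graph, and redirects its incoming edges, at most $C$ in number, to second neighbors. So $b$ is a combination of at most $C$ indicators of intervals, with coefficients bounded by one. By exchangeability, the expected total length of these intervals is at most $2\ell_n$. In particular $\int\E[b(t)^2]\d t\le C\ell_n$.

The Efron--Stein inequality gives $\Var[A(t)]\le n\E[b(t)^2]$. Since $U_1$ is uniform and independent of $A^-$, the first term in \eqref{eq:Q} has second moment at most
\[
\int_0^1\E\big(A^-(t)-nh(t)\big)^2\d t\le2\int_0^1\big\{\Var[A(t)]+\E[b(t)^2]\big\}\d t\le Cn\ell_n.
\]

For an interval $I\subset[0,1]$, let $\alpha(I):=\#\{k:U_k\in I\}-n|I|$. The second term in \eqref{eq:Q} is bounded by the sum of $|\alpha(I)|$ over the intervals forming $b$. By the Dvoretzky--Kiefer--Wolfowitz inequality, its second moment is at most $Cn$. For a second bound, apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$, and approximate other intervals from inside and outside. With probability at least $1-n^{-2}$,
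\[
\alpha(I)^2\le C\{n|I|\log n+(\log n)^2\}\quad\text{for all }I.
\]
As $|\alpha(I)|\le n$ always, the second moment is also at most $C\{n\ell_n\log n+(\log n)^2\}$. The theorem follows from $\Var[Q]\le n\E(Q-Q^-)^2$ and $\ell_n\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Write $W_n=W(Z)$, and let $Z',Z''$ be independent copies of $Z$. For $J\subset[n]$, let $Z^J$ be $Z$ with $Z_i$ replaced by $Z_i'$ for $i\in J$. Put
\[
D_i^J:=W(Z^{J\setminus\{i\}})-W(Z^{J\cup\{i\}}),\qquad D_i:=D_i^\emptyset,\qquad\Theta_J:=\sum_{i=1}^nD_iD_i^J.
\]
The degree bound gives $|D_i^J|\le C$. Theorem 2.2 of \citet{C08} states that
\[
\delta(W_n)\le\frac{\sd[\E(\Theta\mid W_n)]}{\sigma_n^2}+\frac{\sum_i\E|D_i|^3}{2\sigma_n^3},\qquad
\Theta:=\frac12\sum_{J\subsetneq[n]}\frac{\sum_{i\notin J}D_iD_i^J}{\binom n{|J|}(n-|J|)}.
\]
The weights $\pi(J):=\int_0^1t^{|J|}(1-t)^{n-|J|}\d t$ sum to one. For $i\notin J$ they satisfy $\pi(J)+\pi(J\cup\{i\})=\{\binom n{|J|}(n-|J|)\}^{-1}$. Hence $\Theta=\frac12\sum_J\pi(J)\Theta_J$, and
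\begin{equation}\label{eq:stein}
\delta(W_n)\le\sigma_n^{-2}\max_J\sd[\Theta_J]+\sigma_n^{-3}\sum_i\E|D_i|^3.
\end{equation}
Fix $J$ for the rest of the proof.

\medskip\noindent{\bf Step I.} Localization.

Call the $3n$ points $Z_i,Z_i',Z_i''$ the {\it pool}; these three points have {\it index} $i$. Let $\cG$ be generated by the unordered triples $\{Z_i,Z_i',Z_i''\}$, $i\in[n]$. Given $\cG$, the triples are ordered uniformly and independently.

For a pool point $z=(x_z,u_z)$, let $\cN_k(z)$ consist of $z$ and its $k$ nearest pool points in the $x$-coordinate. For $\bxi_n$, only points on the right are eligible. If fewer than $k$ points are eligible, take them all. Let $I_k(z)$ be the set of indices occurring in $\cN_k(z)$. These sets are $\cG$-measurable, and
\begin{equation}\label{eq:deg}
\#I_k(z)\le k+1,\qquad\#\{z:i\in I_k(z)\}\le Ck.
\end{equation}

Let $K(z)$ be the least $k\ge1$ such that $\cN_k(z)\setminus\{z\}$ either contains all eligible points, or contains at least three points of $Z$ and at least three of $Z^J$. Any $k$ pool points have at least $k/3$ distinct indices. Given $\cG$, points with distinct indices belong to $Z$ independently with probability $1/3$, and the same holds for $Z^J$. Therefore
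\begin{equation}\label{eq:tail}
\P(K(z)\ge k\mid\cG)\le Ce^{-ck}.
\end{equation}
Put $I(z):=I_{K(z)}(z)$, and write $i\sim j$ if $i,j\in I(z)$ for some $z$. In particular $i\sim i$.

Consider a sample that takes one pool point of each index and differs from $Z$, or from $Z^J$, at no more than two indices. If it contains $z$, then the neighbor of $z$ in this sample lies in $\cN_{K(z)}(z)$. So the summand of $W$ belonging to $z$, taken as zero when $z$ is absent, depends only on the choices made at the indices in $I(z)$.

Now replace $Z_j$, or $Z_j'$, by $Z_j''$, and mark the new quantities with a tilde. All samples entering $D_i,D_i^J,\widetilde D_i,\widetilde D_i^J$ are of the kind just considered. If $i\not\sim j$, no summand depends on the choices at both $i$ and $j$, so $\widetilde D_i=D_i$ and $\widetilde D_i^J=D_i^J$. Thus
\begin{equation}\label{eq:change}
|\Theta_J-\widetilde\Theta_J|\le\sum_{i:\,i\sim j}\big(|D_iD_i^J|+|\widetilde D_i\widetilde D_i^J|\big).
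\end{equation}

\medskip\noindent{\bf Step II.} The bound for arbitrary laws.

We may assume $\sigma_n\ge1$, since $\delta(W_n)\le2$. By \eqref{eq:tail}, there is $k_0\le C\log n$ with $\P(\max_zK(z)>k_0)\le n^{-3}$. Write $i\approx j$ if $i,j\in I_{k_0}(z)$ for some $z$. Outside the exceptional event, the right side of \eqref{eq:change} is at most $C\sum_{i\approx j}(|D_i|+|\widetilde D_i|)$. On that event it is at most $Cn$.

The relation $\approx$ is $\cG$-measurable, so it is unchanged when $Z_j''$ is exchanged with $Z_j$ or $Z_j'$. Hence $\sum_{i\approx j}|\widetilde D_i|$ has the same law as $\sum_{i\approx j}|D_i|$. By \eqref{eq:deg}, each index is related to at most $Ck_0^2$ indices. The Efron--Stein and Cauchy--Schwarz inequalities give
\[
\Var[\Theta_J]\le Ck_0^4\sum_i\E[D_i^2]+C.
\]
The sum on the right is controlled by reversing the Efron--Stein inequality.

\begin{lemma}\label{lem:rev}
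For every continuous law, $\sum_i\E[D_i^2]\le C\sigma_n^2\log n+2$.
\end{lemma}

Since $|D_i|^3\le CD_i^2$, inequality \eqref{eq:stein} now yields $\delta(W_n)\le C(\log n)^{5/2}/\sigma_n$.

\medskip\noindent{\bf Step III.} The bounds under (G).

Define
\[
w_k(z):=h(u_z)+\max_{y\in\cN_k(z)}|u_z-u_y|,\qquad a_i:=\sum_{z:\,i\in I(z)}w_{K(z)}(z),\qquad b_j:=\sum_{i:\,i\sim j}a_i.
\]
In the samples of Step I, the summand belonging to $z$ lies in $[0,w_{K(z)}(z)]$. So each of $|D_i|,|D_i^J|,|\widetilde D_i|,|\widetilde D_i^J|$ is at most $a_i$. Consequently $|D_j|\le b_j$, and the right side of \eqref{eq:change} is at most $2b_j^2$. By the Efron--Stein inequality and \eqref{eq:stein}, both remaining claims follow from
\begin{equation}\label{eq:b}
\sum_j\E[b_j^p]\le C\tau_p\qquad(p=2,3,4).
\end{equation}

To prove this, note that $b_j\le\sum_{k\ge1}b_{j,k}$, where
\[
b_{j,k}:=\sum_{(z',i,z):\ i,j\in I_k(z'),\ i\in I_k(z)}w_k(z)\,\ind\big(K(z)\vee K(z')=k\big).
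\]
By \eqref{eq:deg}, this sum has at most $Ck^3$ terms, and a given $z$ occurs in at most $Ck^3$ quadruples $(j,z',i,z)$. The range of summation and $w_k$ are $\cG$-measurable. H\"older's inequality, \eqref{eq:tail}, and Lemma \ref{lem:mom} with $\theta=c/2$ give
\[
\sum_j\E[b_{j,k}^p]\le Ck^{3p}e^{-ck}\,\E\sum_zw_k(z)^p\le Ck^{3p}e^{-ck/2}\tau_p.
\]
Summing over $k$ by Minkowski's inequality proves \eqref{eq:b}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Under (G), put $\cS^+:=\cS$. Under (L), put $\cS^+:=B_0$ and let $\cS$ be the concentric closed ball of half the radius; take $n$ so large that $B(x,7r)\subset B_0$ for all $x\in\cS$. In Steps I and II, $h$ is any measurable function with values in $[0,1]$.

For $x\in\cS$, let $\nu_x$ be the law of $U$ given $X\in B(x,r)$. Let $m(x)$ be its smallest median and $v(x)$ its variance. For independent $\zeta,\zeta'\sim\nu_x$, put
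\[
V(x):=\Var\big[|\zeta-\zeta'|+h(\zeta)+h(\zeta')\big].
\]
Since $\mu(B(x,r))\ge cr^d$ and $U$ is uniform, Fubini's theorem gives
\begin{equation}\label{eq:mix}
\int_\cS\nu_x(I)\d x\le C\lambda(I)\qquad\text{for Borel }I\subset[0,1].
\end{equation}

\begin{lemma}\label{lem:pair}
For every $x\in\cS$ and $t>0$, suppressing the argument $x$,
\[
\nu(|u-m|>t)\le\frac{2\sqrt V}t,\qquad 2v\le V+CV^{1/3}v^{2/3}+CV^{1/6}v^{1/3}\int h\d\nu.
\]
\end{lemma}

\noindent{\bf Step I.} $\sigma_n^2\ge cn\int_\cS V$.

For $x\in\cS$, choose a maximal $r$-separated subset $\{y_l\}$ of $\cS^+\cap\partial B(x,5r)$. It has at most $C$ points and may be empty. Let $H_x$ be the event that $B(x,r)$ and each $B(y_l,r/2)$ contain exactly two sample points, and that $B(x,6r)$ contains no others. The small balls are disjoint with masses at least $c/n$, and $\mu(B(x,6r))\le C/n$. The multinomial formula gives $\P(H_x)\ge c$.

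On $H_x$, the two points in $B(x,r)$ are mutual NNs. We claim that neither is the NN of any other point. This is clear for the points in the balls $B(y_l,r/2)$. Let $X_k$ be at distance $\rho\ge6r$ from $x$. The segment from $x$ to $X_k$ meets $\partial B(x,5r)$ in a point of $\cS^+$, which is within $3r/2$ of a sample point in some $B(y_l,r/2)$. That sample point is within $\rho-7r/2$ of $X_k$, so it is closer than every point of $B(x,r)$. This proves the claim.

Let $\mathcal X:=\cS\cap(y+12r\mathbb Z^d)$ for some $y\in\R^d$. The balls $B(x,6r)$, $x\in\mathcal X$, are disjoint. Together with their small balls they generate a finite partition of $\R^d$. Condition on the cell containing each $X_i$; this determines the events $H_x$. Condition further on all $Z_i$ except the pairs in those $B(x,r)$ for which $H_x$ occurs.

The remaining pairs are conditionally independent, and the two $U$-values in $B(x,r)$ are independent with law $\nu_x$. By the claim, $W_n$ is a conditional constant plus the sum of $|U_i-U_j|+h(U_i)+h(U_j)$ over these pairs. Hence $\sigma_n^2\ge\sum_{x\in\mathcal X}\P(H_x)V(x)$. Averaging over $y\in[0,12r)^d$ completes the step.

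\medskip\noindent{\bf Step II.} $\int_\cS V\ge cr^2$.

Let $x,x'\in\cS$ with $\|x-x'\|\le r$. The ball of radius $r/2$ around their midpoint lies in $B(x,r)\cap B(x',r)$ and carries a fraction at least $c$ of the mass of each. Condition on $X$ lying in this ball. By Lemma \ref{lem:pair}, for large $C$ each of the events $|U-m(x)|\le C\sqrt{V(x)}$ and $|U-m(x')|\le C\sqrt{V(x')}$ has probability above $1/2$. They intersect, so
\[
|m(x)-m(x')|\le C\big(\sqrt{V(x)}+\sqrt{V(x')}\big).
\]

For general $x,x'\in\cS$, apply this along $\lceil{\rm diam}(\cS)/r\rceil$ equal steps of the segment joining them. For $s\in[0,1]$, a change of the variable having the larger coefficient shows that
\[
\int_\cS\int_\cS\sqrt{V((1-s)x+sx')}\d x\d x'\le2^d\lambda(\cS)\int_\cS\sqrt V.
\]
Hence $\iint|m(x)-m(x')|\d x\d x'\le Cr^{-1}\int_\cS\sqrt V$. In particular, $\int_\cS|m-a|\le Cr^{-1}\int_\cS\sqrt V$ for some number $a$.

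For every $t>0$ and $x\in\cS$,
\[
1\le\nu_x(|u-a|\le2t)+\nu_x(|u-m(x)|>t)+|m(x)-a|/t.
\]
Integrating, and using \eqref{eq:mix} and Lemma \ref{lem:pair}, we get $\lambda(\cS)\le Ct+C(tr)^{-1}\int_\cS\sqrt V$. Taking $t$ to be a small constant gives $\int_\cS\sqrt V\ge cr$, and thus $\int_\cS V\ge cr^2$. With Step I, this proves the assertion under (L).

\medskip\noindent{\bf Step III.} Under (G), $n\int_\cS V\ge c\tau_2$.

Put $\mathbf V:=\int_\cS V$ and $\mathbf v:=\int_\cS v$. We have
\[
v(x)=\frac{\E[(U_1-U_2)^2\ind(X_1,X_2\in B(x,r))]}{2\mu(B(x,r))^2}.
\]
If $\|X_1-X_2\|\le r$, the set of $x\in\cS$ with $X_1,X_2\in B(x,r)$ has volume at least $cr^d$. Hence $\mathbf v\ge cr^{-d}\cE_2(r)=c\tau_2/n$. By Jensen's inequality, \eqref{eq:mix} and Lemma \ref{lem:mom},
\[
\int_\cS\Big(\int h\d\nu_x\Big)^2\d x\le C\int_0^1h^2\le C\tau_2/n\le C\mathbf v.
\]
Integrate the second inequality of Lemma \ref{lem:pair} and apply H\"older's inequality:
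\[
2\mathbf v\le\mathbf V+C\mathbf V^{1/3}\mathbf v^{2/3}+C\mathbf V^{1/6}\mathbf v^{5/6}.
\]
This forces $\mathbf V\ge c\mathbf v$. With Step I, the proof is complete.
\end{proof}

\appendix

\section{Proofs of the propositions and lemmas}\label{sec:app}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}[Proof of (i)]
Let $Y=(X+1/2)\bmod1$. Apart from the two points adjacent to $1/2$, a point contributes $1$ to $nT_n=\sum_i(R_i-R_{N_1(i)})_+$ if its NN is on the left, and $0$ otherwise. The fraction of points whose NN is on the left has mean $1/2$ by symmetry, and variance $O(1/n)$ by the Efron--Stein inequality. The first point above $1/2$ contributes $0$. The last point below $1/2$ contributes $n-1$ if its NN is on the right, and $1$ otherwise.

After scaling by $n$, the spacing that covers $1/2$ and the preceding spacing converge jointly to $E_1+E_2$ and $E_3$, with independent standard exponential $E_j$. Since $\P(E_1+E_2<E_3)=1/4$, the bounded variable $T_n$ converges in law to $1/2+\beta$. Now use \eqref{eq:affine}.

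Let $Y=|X-1/2|$, and list the observations by decreasing $Y$. The sides of $1/2$ on which they lie are independent fair signs. Let $M_n$ be the length of the first run of signs, truncated at $n-1$; it has the law of $M\wedge(n-1)$. In the order of the $X_i$, the ranks decrease to $1$ and then increase, and the two end values are $n$ and $n-M_n$. Hence $\sum_i|R_{\overline N_1(i)}-R_i|=2n-2-M_n$, which gives the claim.
\end{proof}

\begin{proof}[Proof of (ii)]
Write $X^\circ$ for the first coordinate of $X$.

\medskip\noindent{\bf Case I.} $d=2$.

Compare $Y=X^\circ$ with $Y'=(X^\circ-1/n)\bmod1$, and let $T_n,T_n'$ be the corresponding statistics. Both laws have $\tau_2\le C$, so both statistics have bounded variance by Theorem \ref{thm:var}. The number $P_n$ of sample points in the strip $\{x^\circ<1/n\}$ converges in law to Poisson$(1)$.

With probability tending to one, all NN edges are shorter than $n^{-1/3}$, no two strip points are that close, and the endpoints of edges meeting the strip have $Y$-ranks at most $2n^{2/3}$. Passing from $Y$ to $Y'$ moves the strip points from the lowest ranks to the highest, and preserves rank differences among the other points. Therefore
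\[
T_n'=T_n+P_n+o_\P(1).
\]

Theorem \ref{thm:main} gives $\delta(T_n)\to0$. Suppose that $\delta(T_n')\to0$ along a subsequence. Passing to a joint subsequential limit, a Poisson$(1)$ variable would equal a constant plus the difference of two Gaussian variables. It would then have a sub-Gaussian tail, which is false. So $\liminf\delta(T_n')>0$.

\medskip\noindent{\bf Case II.} $d\ge3$.

Put $\varepsilon:=r^2$ and $\Lambda:=n\varepsilon=n^{1-2/d}$. Let $\beta_i$ be independent Bernoulli$(\varepsilon)$ variables, independent of $\mathbf X:=(X_1,\ldots,X_n)$. Set $Y_i=U_i=X_i^\circ$ if $\beta_i=0$, and $Y_i=U_i=1-X_i^\circ$ otherwise. Then $\tau_2\le C\Lambda$, so $c\Lambda\le\sigma_n^2\le C\Lambda$ by \eqref{eq:order}. The distance $\rho_i:=\|X_i-X_{N_1(i)}\|$ satisfies $\P(\rho_i\ge s\mid X_i)\le e^{-cns^d}$. Hence
\[
h(t)\le2\varepsilon+\P(|X_1^\circ-t|\le\rho_1)\le Cr.
\]

Hold $h$ and $\mathbf X$ fixed, and let $W^0$ be the value of $W_n$ when all $\beta_i$ vanish. Let $k_j(\theta)$ be the $j$-th conditional cumulant of $W_n-W^0$ when the $\beta_i$ are Bernoulli$(\theta)$. As $W_n-W^0$ is quadratic in the $\beta_i$, the function $k_j$ is a polynomial of degree at most $2j$, and $k_j(0)=0$.

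For a sum of $n$ variables bounded by $a$, with a dependency graph of maximal degree $D$, the $j$-th cumulant is at most $nj^{j-2}(2D+2)^{j-1}a^j$ in absolute value \citep[Chapter 9]{FMN}. Thus $|k_j(\theta)|\le C^jj!\,n$ on $[0,1]$. Markov's inequality for polynomials, $\max_{[0,1]}|q'|\le2(\deg q)^2\max_{[0,1]}|q|$, now gives, for $k_j:=k_j(\varepsilon)$,
\[
|k_j|\le C^jj!\,\Lambda,\qquad k_3=\varepsilon\sum_i\gamma_i^3+O(n\varepsilon^2).
\]
Here $\gamma_i$ is the value of $W_n-W^0$ when only $\beta_i$ equals one. It is bounded, and
\[
\gamma_i\ge(1-2X_i^\circ)_+-Cr-2\rho_i-\sum_{l:N_1(l)=i}\rho_l.
\]
It follows that $\E k_3\ge c\Lambda$.

For $j\le3$, expand $k_j(\theta)$ into joint cumulants of the summands. Changing one $X_i$ affects at most $C$ nonzero terms. The change is therefore a polynomial of degree at most $6$ that is bounded by $C$ on $[0,1]$ and vanishes at $0$. At $\theta=\varepsilon$ it is at most $C\varepsilon$. By the Efron--Stein inequality, $\Var[k_j]\le Cn\varepsilon^2$ for $j\le3$.

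Let $F:=\E[W_n\mid\mathbf X]=W^0+k_1$. Theorem \ref{thm:lower}, applied to $Y=X^\circ$ with the present $h$, gives $\Var[W^0]\ge c\Lambda$. Hence $\Var[F]\ge c\Lambda$. Also $F/\sqrt\Lambda=n^{-1/2}\sum_if_i$, where $f_i$ is a function of $(X_i,X_{N_1(i)})$ bounded by $C(1+\rho_i/r)$. For such normalized NN sums, with variance bounded below and $\E|f_i|^p$ bounded for some $p\ge8$, Theorem 3.4 of \citet{C08} gives $\delta(F)\le Cn^{-1/2+4/p}$. Taking $p=8d$, we obtain $\delta(F)=o(\Lambda^{-1/2})$.

The conditional cumulant series converges at ${\rm i}/\sigma_n$ for large $n$, and the preceding bounds give
\[
\E e^{{\rm i}(W_n-\E W_n)/\sigma_n}=\E\big[e^{{\rm i}(F-\E F)/\sigma_n}\big]\,e^{-\E k_2/(2\sigma_n^2)}\Big(1-\frac{{\rm i}\,\E k_3}{6\sigma_n^3}\Big)+O(\Lambda^{-1}+n^{-1/2}).
\]
Since $\Var[F]+\E k_2=\sigma_n^2$, the imaginary part is $-e^{-1/2}\E k_3/(6\sigma_n^3)+o(\Lambda^{-1/2})$. The sine function is $1$-Lipschitz and odd, so $\delta(W_n)\ge c\Lambda^{-1/2}$. By \eqref{eq:transfer} and \eqref{eq:ratio}, a bound of the same order holds for $\delta(\xi_n)$.
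\end{proof}

\subsection{Proof of Proposition \ref{prop:one}}

\begin{proof}
Cover $[0,1]$ by the relative interiors of finitely many closed intervals of two kinds: Sobolev intervals, on which $g\in W^{1,2}$, and intervals inside $(0,1)$ on which $g$ is monotone. The map $g$ preserves Lebesgue measure. So on an interval of the second kind it is strictly monotone and contributes at most one to $L$.

Let $L_I$ count the solutions in a Sobolev interval $I$. For every $a>0$, the area formula gives
\[
\|L_I\wedge a\|_2^2\le\int_0^1L_I\,(L_I\wedge a)=\int_I(L_I\wedge a)(g(x))\,|g'(x)|\d x\le\|L_I\wedge a\|_2\,\|g'\|_{L^2(I)}.
\]
Thus $L\in L^2$. The area formula also shows that $g$ maps $\{x\in I:g'(x)=0\}$ to a null set. Hence $g'\ne0$ almost everywhere on $I$.

Let $G:=\sum_i|R_{\overline N_1(i)}-R_i|$, and let $G^-$ be the same statistic for $Z_2,\ldots,Z_n$. Let $L^-(t)$ count the pairs of consecutive points of this reduced sample whose $U$-values lie on opposite sides of $t$. Inserting $Z_1$ first shifts the ranks and then adds a vertex to the path, so
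\[
G-G^-=L^-(U_1)+\Delta,\qquad0\le\Delta\le2|R_1-R_b|.
\]
Here $b$ indexes the ordinary NN of $X_1$. Moreover, $\Delta=0$ if $X_1$ has a left and a right neighbor whose $U$-values lie on opposite sides of $U_1$.

By continuity, $L^-\le L$. The integral $\int L^-$ is the variation of $g$ along the sample points. It converges almost surely to the total variation of $g$, which equals $\int L$ by the indicatrix theorem of \citet{Ban}. Dominated convergence gives $\E(L(U_1)-L^-(U_1))^2\to0$.

Next we show that $\E[\Delta^2]\to0$. At almost every point, $g$ is locally strictly monotone or has a nonzero derivative. So $\P(\Delta\ne0)\to0$, and only uniform integrability of $\Delta^2$ is needed. Always $\Delta\le2n$. Outside an event of exponentially small probability, all spacings are so short that $\Delta\neq0$ implies $|X_1-X_b|\le1/4$ and $X_1,X_b\in I$ for some Sobolev interval $I$.

Given such $X_1,b,X_b$, the variable $|R_1-R_b|-1$ is binomial with mean at most $2n|g(X_1)-g(X_b)|$. It therefore suffices that $n^2|g(X_1)-g(X_b)|^2\ind(X_1,X_b\in I)$ be uniformly integrable. For $\varphi\in W^{1,2}(\R)$,
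\[
n^2\E|\varphi(X_1)-\varphi(X_b)|^2\le n^3\int_{-1}^1\|\varphi(\cdot+s)-\varphi\|_2^2\,(1-|s|)^{n-2}\d s\le C\|\varphi'\|_2^2.
\]
Write an extension of $g|_I$ as a Lipschitz function plus such a $\varphi$, with $\|\varphi'\|_2$ arbitrarily small. Since $n|X_1-X_b|$ has bounded fourth moments, uniform integrability follows.

The Efron--Stein inequality now gives
\[
\Var\Big[G-\sum_kL(U_k)\Big]\le n\,\E\big(L^-(U_1)-L(U_1)+\Delta\big)^2=o(n).
\]
As $\bxi_n=1-3G/(n^2-1)$, the classical central limit theorem finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mom}}

\begin{proof}
If $\|X_1-X_2\|\le3s/2$, every point within $s/4$ of their midpoint is within $s$ of both. Apply $|U_1-U_2|^p\le2^{p-1}(|U_1-U_3|^p+|U_3-U_2|^p)$ on the event that $X_3$ is such a point. By \eqref{eq:vol},
\[
c(s\wedge1)^d\cE_p(3s/2)\le2^p\,\E\big[|U_1-U_3|^p\ind(\|X_1-X_3\|\vee\|X_2-X_3\|\le s)\big]\le C(s\wedge1)^d\cE_p(s).
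\]
Hence $\cE_p(2^lr)\le C^l\cE_p(r)$ for $l\ge1$.

Given $Z_1,Z_2$, the number of other sample points closer to $X_1$ than $X_2$ is Binomial$(m-2,q)$, with $q\ge c\|X_1-X_2\|^d$. It is at most $k$ with probability at most $\exp\{\theta k-(m-2)q(1-e^{-\theta})\}$. Bounding the maximum by a sum,
\begin{align*}
\E\max_{l\le k}|U_1-U_{N_l(1)}|^p&\le me^{\theta k}\,\E\big[|U_1-U_2|^pe^{-c_\theta n\|X_1-X_2\|^d}\big]\\
&\le me^{\theta k}\Big\{\cE_p(r)+\sum_{l\ge0}e^{-c_\theta2^{ld}}\cE_p(2^{l+1}r)\Big\}\le C_\theta e^{\theta k}\tau_p/n.
\end{align*}

For the second claim, let $I_1,\ldots,I_p$ be independent copies of the possibly empty interval $(U_{N_1(1)},U_1]$. Then $\int h^p=\E|I_1\cap\cdots\cap I_p|$. If the intersection is nonempty and $I_1$ is longest, all the right endpoints are within $|I_1|$ of that of $I_1$. These endpoints are independent and uniform. So $\int h^p\le p2^{p-1}\E|I_1|^p$, and the first claim applies.
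\end{proof}

\subsection{Proof of Lemma \ref{lem:sob}}

\begin{proof}
Suppose that the dependence is Sobolev. A bounded convex domain is Lipschitz, so $g$ extends to a function in $W^{1,2}(\R^d)$, which we truncate to $[0,1]$. The bound $\|g(\cdot+y)-g\|_2\le\|y\|\,\|\nabla g\|_2$ gives $\cE_2(s)=O(s^{d+2})$.

For $|a+b|\le1$ we have $(a+b)^4\le16a^4+4b^2$. Apply this to the increments of $g=\varphi+(g-\varphi)$, with $\varphi\in C_c^\infty(\R^d)$:
\[
\cE_4(s)\le Cs^{d+4}\|\nabla\varphi\|_4^4+Cs^{d+2}\|\nabla(g-\varphi)\|_2^2.
\]
Such $\varphi$ are dense in $W^{1,2}(\R^d)$, so $\cE_4(s)=o(s^{d+2})$.

Conversely, suppose that $\cE_2(s)/s^{d+2}$ is bounded along some sequence $s\to0$. Put $g(x):=\E[U\mid X=x]$. Conditioning on $X_1,X_2$ and using \eqref{eq:vol} gives $\cE_2(s)\ge cs^d\,\E(U-g(X))^2$ for $s\le1$. Thus $U=g(X)$ almost surely.

Let $g_s$ be a standard mollification of $g$ at scale $s$. The gradient of the mollifier integrates to zero. So whenever $B(x,s)\subset\cS$,
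\[
\|\nabla g_s(x)\|^2\le Cs^{-d-2}\int_{B(x,s)}|g(y)-g(x)|^2\d y.
\]
The integral over all such $x$ is at most $C\cE_2(s)/s^{d+2}$, which is bounded along the sequence. Since $g_s\to g$ locally in $L^2$, weak compactness gives $g\in W^{1,2}({\rm int}\,\cS)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rev}}

\begin{proof}
Let $W_n=\sum_{I\subset[n]}W_I$ be the Hoeffding decomposition, so that $\sum_i\E[D_i^2]=2\sum_I(\#I)\,\E[W_I^2]$. Write
\[
W_n=\sum_ih(U_i)+\sum_{i\ne j}\phi_{ij}\prod_{k\ne i,j}\ind(X_k\notin B_{ij}).
\]
For $\xi_n$, take $\phi_{ij}=\phi(U_i,U_j)$ and $B_{ij}=B(X_i,\|X_i-X_j\|)$. For $\bxi_n$, take $\phi_{ij}=\phi(U_i,U_j)\ind(X_i<X_j)$ and $B_{ij}=(X_i,X_j)$.

Fix $Z_i,Z_j$ and put $q:=\mu(B_{ij})$. Each factor of the product has mean $1-q$ and variance $q(1-q)$. The components of the product of order at least $m$ therefore have total second moment
\[
\sum_{l\ge m}\binom{n-2}l\{q(1-q)\}^l(1-q)^{2(n-2-l)}\le2^{-m}\{2q(1-q)+(1-q)^2\}^{n-2}\le2^{-m}.
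\]
A set of at least $m+2$ indices has at least $m$ indices other than $i,j$. The triangle inequality over the pairs $(i,j)$ thus gives $\sum_{\#I\ge m+2}\E[W_I^2]\le n^42^{-m}$. Hence
\[
\sum_i\E[D_i^2]\le2(m+1)\sigma_n^2+2n^52^{-m}.
\]
Take $m=\lceil5\log_2n\rceil$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pair}}

\begin{proof}
Let $F$ be the distribution function of $\nu$, and let $\psi:=|\zeta-\zeta'|+h(\zeta)+h(\zeta')$. Since $|\zeta-\zeta'|=\int\{\ind(\zeta\le s)-\ind(\zeta'\le s)\}^2\d s$, the second-order Hoeffding component of $\psi$ is
\[
-2\int\{\ind(\zeta\le s)-F(s)\}\{\ind(\zeta'\le s)-F(s)\}\d s.
\]
Its second moment, which is the squared distance variance of \citet{SRB}, is at most $V$. That is,
\[
V\ge8\iint_{s<s'}F(s)^2\{1-F(s')\}^2\d s\d s'.
\]
Restricting to $m<s<s'<m+t$ gives $V\ge t^2\nu(u>m+t)^2$. Restricting to $m-t<s<s'<m$ gives $V\ge t^2\nu(u<m-t)^2$. This proves the first inequality.

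If $V=0$, then $\nu$ is a point mass and the second inequality is trivial. Otherwise, since $\E(\zeta-m)^2\le2v$, we have for every $a>0$
\[
\gamma:=\E|\zeta-\zeta'|\le2\int_0^\infty\nu(|u-m|>t)\d t\le2\int_0^a\Big(\frac{2\sqrt V}t\Big)^{1/2}\d t+\frac{4v}a.
\]
The choice $a=v^{2/3}V^{-1/6}$ gives $\gamma\le CV^{1/6}v^{1/3}$. Put $\bar h:=\int h\d\nu$. As $h\ge0$, we have $\E[\psi^2]\ge2v+4\bar h^2$, while $\E\psi=\gamma+2\bar h$. Therefore $2v\le V+\gamma^2+4\gamma\bar h$, and the second inequality follows.
\end{proof}

\end{document}
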